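# The Capacity of a Bump Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Bump-like activation functions have long been reported to need fewer hidden units than monotone ones. We measure this advantage by Cover's capacity per weight, for networks with one hidden layer and for the worst patterns in general position. The number of hidden units tends to infinity first, and the input dimension second. For activation functions with finitely many constant pieces we give a complete classification. The capacity is 3 if the function takes a value outside the interval between its limits at $\pm\infty$, and it is 2 otherwise. Thus hyper-ridge networks store half again as many random labels as threshold networks. The value 3 also holds for triangular and B-spline bumps and for elementary sigmoids with an overshoot, and no classifier definable in an o-minimal structure can exceed it. For pure Gaussian units we reach 3 with two hidden layers.

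## 1 Introduction

A network with $d$ inputs, $h$ hidden units and activation function $g$ assigns the label $+1$ to a pattern $\mathbf x$ when

$$a_0+\sum_{i=1}^h a_i\,g(\mathbf w_i\cdot\mathbf x-b_i)>0, \tag{1}$$

and $-1$ otherwise. It has $W=h(d+2)+1$ real weights. Threshold units have $g(t)=\operatorname{sgn}t$, and *hyper-ridge* units have $g(t)=\operatorname{sgn}(1-t^2)$.

Flake [8] tried to explain the economy of bump-like networks by counting the dichotomies of one hyper-ridge, as Cover [6] had done for the perceptron. He arrived at the same capacity, 2, for both. For units with several thresholds, however, the count depends on where the patterns lie [17]. In the plane, a hyper-ridge realizes 16 dichotomies of a convex quadrilateral, but only 15 of a triangle with an interior point.

We therefore let $D(p)$ be the *least* number of dichotomies that a network realizes on $p$ patterns in general position, meaning that no $d+1$ lie on a hyperplane. The number of patterns that the network *stores* is

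$$P=\max\{p: D(p)\ge 2^{p-1}\}.$$

Kowalczyk [13] proved that $hd+1\le P\le 2(hd+1)$ for threshold networks. Baum's thin slabs [3] let a hyper-ridge or Gaussian network realize every dichotomy of $2hd$ patterns. Sontag [18] showed that about two patterns per weight is the limit for analytic classifiers if every dichotomy is required. These bounds leave open whether bumps have any advantage in Cover's capacity. More recent memorization results concern real labels, up to constant factors [4, 14], or assume well-separated patterns [19].

We use four definitions.

- A function $g$ has a **bump** if it has finite limits at $\pm\infty$ and takes a value outside the closed interval between them.
- It has a **knot** of integer order $k\ge0$ if, possibly after reflecting its argument, $g(t_0+t)=g_0+ct_+^k+o(|t|^k)$ as $0\ne t\to0$, with $c\ne0$. Here $t_+^k$ is $t^k$ for $t>0$ and zero otherwise. A jump is a knot of order 0.
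- It is a **step function** if it is nonconstant, has finitely many jumps, and is constant between them. Its value at a jump must lie in the closed interval between the one-sided limits.
- A function or classifier is **tame** if it is definable in an o-minimal expansion of the real field. This covers every finite formula built from arithmetic, comparisons and exponentials [20].

We prove the following bounds for fixed $d\ge2$ and $h\to\infty$.

| Activation function | Patterns stored |
|---|---|
| Tame, with a bump, and with unequal limits or a knot | $(3d-o(1))h\le P\le 3W+2$ |
| Step function without a bump | $(2d-o(1))h\le P\le 2W$ |

Every step function falls in one of the two rows. The first row contains the hyper-ridge, the B-splines, truncated Gaussians, and $e^{-t^2}+\varepsilon\tanh t$ for $0<\varepsilon<1$. The second contains all quantized sigmoids. It also contains the reversed wedge $\operatorname{sgn}(t^3-t)$, so failing to be monotone is not enough.

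Section 2 shows that patterns in general position can be organized into grids. Section 3 uses the grids to build networks. Section 4 proves the upper bounds and compares capacities, and Section 5 concludes.

## 2 Grids in a Pattern Set

A hyperplane has $d$ degrees of freedom. We would like to spend them on $d$ independent cuts, one in each of $d$ ordered lists of patterns, without disturbing the other patterns.

Fix $d\ge2$ and replace each pattern $\mathbf x$ by $(1,\mathbf x)$. Throughout this section $Q$ is a set of $n$ vectors in $\mathbb R^{d+1}$, called *points*, any $d+1$ of which are linearly independent. A *signed point* is $\pm x$ with $x\in Q$.

A **grid** of shape $(n_1,\dots,n_d)$ consists of $d$ lists $(b_j^1,\dots,b_j^{n_j})$ of signed points, with all underlying points distinct, such that the linear forms

$$v_{\mathbf i}(z)=\det(b_1^{i_1},\dots,b_d^{i_d},z)$$

satisfy

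$$\operatorname{sgn}v_{\mathbf i}(b_j^a)=\operatorname{sgn}(a-i_j)\qquad\text{for all }\mathbf i,\ j,\ a. \tag{2}$$

The forms $v_{\mathbf i}$ are the *vertices* of the grid. Those that use a given list entry make up the *layer* of that entry. An *intruder* is a point outside the grid on which the vertices take both signs. Deleting list entries leaves a grid, and deleting an initial or final segment of a list creates no intruders.

Grids are signed, $d$-fold relatives of the mutually avoiding sets of Aronov et al. [1], for which Mirzaei and Suk [16] proved a positive-fraction theorem. The difficulty here is to control the intruders.

An *edge* is a pair of vertices $v,v'$ that use consecutive entries $b,b'$ of one list and share their other $d-1$ entries, called the *pivots*. Modulo the pivots, any vector has the form $z=\lambda b+\mu b'$. Then

$$v(z)=\mu\,v(b'),\qquad v'(z)=\lambda\,v'(b),\qquad v(b')>0>v'(b). \tag{3}$$

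Thus $z$ has opposite signs at the ends of the edge exactly when $\lambda\mu>0$. We then say that $z$ *crosses* the edge. A point crosses some edge if and only if it is an intruder.

**Lemma 2.1** *Among grids of a fixed shape with at most $K$ intruders, the following hold, with constants independent of $Q$.*

*(a) Only $O(1)$ grids have a vertex on $d$ given points.*

*(b) Only $O(1)$ grids have an edge with given pivots that is crossed by a given point.*

*(c) A given point belongs to, or intrudes on, $O(n^{d-1})$ grids.*

**Proof** Modulo $d-1$ pivots, the remaining points span distinct lines in a plane, and these lines are cyclically ordered. By Equation 3, the points crossing an edge are those whose lines lie in one of the two open arcs between the lines of $b$ and $b'$. This arc contains at most $K$ lines. So if we know the pivots and either one end of the edge or one point crossing it, there are $O(1)$ choices for both ends. Walking along edges recovers the grid with $O(1)$ choices in all. This proves (a) and (b). For (c), sum over the choices of $d-1$ further points.

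□

**Lemma 2.2** *Suppose that an intruder $z$ has constant sign on each layer of list $j$. Then $z$ or $-z$ can be inserted into list $j$, giving a grid with no new intruders.*

**Proof** After negating $z$ if necessary, it is positive on the layer of some entry $b$ and negative on the layer of the next entry $b'$. For every choice of pivots from the other lists, Equation 3 gives $z=\lambda b+\mu b'$ modulo the pivots, with $\lambda,\mu>0$. Insert $z$ between $b$ and $b'$. This representation shows that the old vertices have the signs on $z$ required by Equation 2. Each new vertex equals $\lambda v+\mu v'$ for an old edge $v,v'$. It therefore satisfies Equation 2 and creates no intruders.

□

**Theorem 2.3** *For every $d\ge2$ and $L\ge1$ there is an $n_0$ with the following property. If $n\ge n_0$, then for some $N\ge1$ the set $Q$ contains $N$ disjoint grids of shape $(L,\dots,L)$ such that at most $N$ points intrude on one or more of them.*

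**Proof** Suppose not, and take a sequence of counterexamples with $n\to\infty$.

A *family* assigns a set of grids to each $Q$ in some infinite subsequence. All its members have the same shape and the same number of intruders, and the intruders of each member are listed in some order. A family is *large* if it has at least $cn^d$ members for a fixed $c>0$. A *position* is a place in one of the $d$ lists or in the list of intruders. Position $s$ *determines* position $t$ if, for each $Q$, the entry at $t$ is a function of the entry at $s$.

Call a family *rigid* if each of the $d$ lists has a position, its *anchor*, that determines the whole list. The grids of shape $(1,\dots,1)$ form a large rigid family. Among large rigid families with all $n_j\le L$, choose one, $\mathcal F$, that maximizes $n_1+\dots+n_d$. We call the lists of its members *strands*, and write $K$ for the number of intruders of a member.

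*Step 1: joining strands.* We construct a large family $\mathcal G$ in which each list is a concatenation of $L+2$ strands, and every choice of one strand from each list is a member of $\mathcal F$.

Choose a vector $e$ outside all linear hyperplanes spanned by $Q$. In the $d$-dimensional affine space of forms $w$ with $w(e)=1$, each point $x$ defines a hyperplane $w(x)=0$. No $d+1$ of these hyperplanes meet. Let $M$ be a large constant. The cutting lemma [5; 15, Section 6.5] covers this space by $O((n/M)^d)$ cells. Each cell is an intersection of at most $d+1$ closed half-spaces, and its interior meets at most $M$ of the hyperplanes. Any other hyperplane meeting a cell contains one of its faces, and there are only $O(1)$ of those. So each closed cell meets at most $2M$ hyperplanes.

For each member of $\mathcal F$, rescale the vertex on its anchors to have value 1 at $e$, and assign the member to one cell containing the result. A member is determined by its anchors, so a cell receives at most $(4M)^d$ members. Hence at least $c_1(n/M)^d$ cells receive at least $c_1M^d$ members each, where $c_1>0$ does not depend on $M$. Fix such a cell.

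By a theorem of Erdős [7], a $d$-partite $d$-uniform hypergraph of fixed positive density contains a complete one with parts of any prescribed size $T$, once its own parts are large enough. For large $M$ we thus find $T$ strands for each list such that all $T^d$ combinations are members assigned to our cell. Strands for different lists are disjoint. By Lemma 2.1(a), a point lies in only $O(1)$ of the strands for one list, with a constant independent of $M$. Keeping a constant fraction of the strands, we may assume that they are all disjoint.

Order the strands for each list arbitrarily. The product Ramsey theorem [10] says that a finite coloring of the $d$-tuples of subsets of prescribed sizes, taken from $d$ sufficiently large sets, becomes constant on passing to suitable large subsets. Taking $T$ large and applying it $d+1$ times, we keep $\max(L,K)+2$ strands for each list, with two properties.

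1. All vertices on anchors have the same sign at $e$.
2. Fix $j$. Take $c_k$ from a strand for list $k$, for each $k$, and take $c_j'$ from a later strand than that of $c_j$. The sign of $\det(c_1,\dots,c_d,c_j')$ depends only on the places of these entries within their strands.

The sign in property 2 cannot depend on the places of $c_1,\dots,c_d$. If it did, the member formed by the first strands would have an intruder in every later strand for list $j$, and hence more than $K$ intruders. Exchanging $c_j$ and $c_j'$ negates the determinant, so the same argument with the last strand shows that the sign does not depend on the place of $c_j'$. The sign is therefore constant. We make it positive by reversing, if necessary, the order in which the strands for list $j$ are taken.

Concatenating $L+2$ strands for each list now gives a grid. By property 1, a point whose hyperplane misses our cell has constant sign at the vertices on anchors. So the grid has at most $2M+K(L+2)^d$ intruders. Different cells give different grids. Fixing the number of intruders by the pigeonhole principle yields $\mathcal G$.

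*Step 2: making the family uniform.* This step is in the spirit of Füredi's delta-system lemma [9]. Pass to a large subfamily in which the determinant of any $d+1$ specified positions has the same sign in all members. Every deletion or insertion below is then the same operation on positions in all members.

Let $N_{st}(x,z)$ count the members with $x$ at position $s$ and $z$ at position $t$. Call the pair $(s,t)$ *free* if

$$\sum_{x,z}N_{st}(x,z)^2=o(n^{2d-1}). \tag{4}$$

By Lemma 2.1(c), $\sum_zN_{st}(x,z)=O(n^{d-1})$. So if the pair is not free, then $\sum_x\max_zN_{st}(x,z)\ge c'n^d$ along a subsequence, for some $c'>0$. In other words, $s$ determines $t$ in a large subfamily. Both freeness and determination pass to subfamilies. We may therefore assume that, for every pair, either $(s,t)$ is free or $s$ determines $t$.

We will use the following observation.

(∗) *If one anchor determines both a list entry $b$ and an intruder $z$, then $z$ has constant sign on the layer of $b$.*

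Otherwise, in every member, $z$ crosses an edge that has $b$ as a pivot. There are $O(n)$ choices of $(b,z)$ and $O(n^{d-2})$ choices of the other pivots. Lemma 2.1(b) then allows only $O(n^{d-1})$ members, a contradiction.

Observation (∗) also applies to the grids derived from members of $\mathcal G$ below. Each has boundedly many intruders and shares a vertex with its parent. By Lemma 2.1(a) it has $O(1)$ possible parents, so the derived grids again form a large family.

*Step 3: absorbing the determined intruders.* Define the *core* of a member of $\mathcal G$ by keeping the second strand of list $j$ if $n_j=L$, and the $L$ middle strands if $n_j<L$.

Suppose that $n_j<L$ and that the anchor of a core strand $C$ in list $j$ determines an intruder $z$ of the core. We derive a contradiction. By (∗), applied to the full grid, $z$ has constant sign on the layer of each entry of $C$. Negating $z$ if necessary, assume that it is positive on the layer of the anchor. It is negative at some core vertex $v_{\mathbf i}$.

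Since there are boundedly many intruders, some signed point $e'$ is positive at every vertex of the full grid. Write

$$z=\sum_{k=1}^d\lambda_kb_k^{i_k}+\mu e'.$$

Evaluating $v_{\mathbf i}$ shows that $\mu<0$. For $k\ne j$, let $C_k$ be the last strand of list $k$ if $\lambda_k>0$, and the first strand otherwise. These strands lie outside the core. Put $b=b_j^{i_j}$. If a vertex $v$ uses $b$ and entries of the $C_k$, then Equation 2 gives $\lambda_kv(b_k^{i_k})\le0$ for every $k$. Hence $v(z)<0$.

Lemma 2.2 therefore applies to the grid with lists $C\cup\{b\}$ and $C_k$ for $k\ne j$. Insert $\pm z$, and then delete $b$ if $b\notin C$. The resulting family is large and rigid, and $n_j$ has increased by one. This contradicts the choice of $\mathcal F$.

Now suppose that $n_j=L$ and that the anchor of the core strand in list $j$ determines an intruder of the core. This anchor also determines every entry of the core's list $j$. By (∗) and Lemma 2.2 we can insert the intruder into that list, and the anchor still determines the whole list. Each insertion reduces the number of intruders, so we may continue until no such intruder remains for any $j$.

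At this point every list position of the enlarged core is determined by the anchor of a core strand, and none of its intruder positions is. Determination is transitive, so every pair of a list position and an intruder position is free. Keep only the first $L$ entries of each list. Each member of $\mathcal G$ has now produced a *candidate* grid of shape $(L,\dots,L)$. All candidates have the same number $r$ of intruders.

*Step 4: sharing the intruders.* Count candidates with their multiplicity in $\mathcal G$. There are at least $cn^d$ of them. By Lemma 2.1(c), at most $An^{2d-1}$ pairs of them share a point, for some constant $A\ge c$. By Equation 4 and the Cauchy–Schwarz inequality, only $o(n^{2d-1})$ pairs share both a point and an intruder.

Put $\delta=c/(2A)$, and fix $\rho\in(0,1)$ with $\rho<c^2/(4A)$. Form $S\subseteq Q$ by including each point independently with probability $\rho$. Independently mark each candidate whose intruders all lie in $S$, with probability $\delta\rho^{-r}n^{1-d}$. This number is less than 1 for large $n$.

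The expected number of marked candidates is at least $c\delta n$. The expected number of marked pairs that share a point is at most $A\delta^2n+o(n)$. Delete one candidate from each such pair. We are left with $N$ disjoint grids whose intruders lie in $S$, and

$$\mathbb E\,(N-|S|)\ge\Big(\frac{c^2}{4A}-\rho-o(1)\Big)n>0.$$

Some outcome has $N>|S|$, so $Q$ was not a counterexample.

□

## 3 The Representation Power of a Bump Network

In this section we assume one of two hypotheses, each with its own constant $\kappa$.

- **(S)** The function $g$ has unequal finite limits at $\pm\infty$. Put $\kappa=1/2$.
- **(B)** The function $g$ has a bump, and it has unequal limits or a knot. Put $\kappa=1/3$.

A *limit unit* is a pointwise limit, on the given patterns, of functions $a\,g(\mathbf w\cdot\mathbf x-b)+a'$. If a sum of $h$ limit units has strictly the correct sign on every pattern, then a network with $h$ hidden units realizes the dichotomy.

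Let $v$ and $w$ be linear forms in $(1,\mathbf x)$, with $w$ nonzero on every pattern. Letting $\lambda\to\infty$ in $g(t_0+\lambda v)$, or $\lambda\to0$ in $g(t_0+\lambda w)$, and normalizing gives the following limit units.

- Unequal limits give $\operatorname{sgn}w$ and $w_+^0$. A knot of order $k$ gives $w_+^k$.
- A bump with equal limits gives the *spike* $\mathbb 1\{v=0\}$.
- A bump with unequal limits gives $\pm\operatorname{sgn}v\pm\beta\,\mathbb 1\{v=0\}$ for a fixed $\beta>1$, where $\operatorname{sgn}0=0$. All four choices of sign are available, since we may negate both $v$ and the unit.

The number 3 comes from the following *scan* of a string of signs $u_1,u_2,\dots$. Start with the current sign $z_0=u_1$. When a place $i$ is reached where $u_i$ differs from the current sign $z_{m-1}$, record the $m$th *event* at $i$, put $z_m=u_{i+1}$, and resume at $i+2$. The event is a *switch* if $z_m\ne z_{m-1}$, and a *blip* otherwise. Negating $u_i$ at the blips leaves a *corrected* string that changes sign only at the switches.

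For a uniformly random string, the gaps between events are independent with mean 3. Given the places of the events, the signs $z_0,z_1,\dots$ are independent and uniform.

**Lemma 3.1** *Assume (S) or (B), and label the points of a grid of shape $(L,\dots,L)$ uniformly at random. There is a sum $F$ of $O(L)$ limit units with these properties.*

*(a) It has strictly the correct sign at every grid point, except possibly at the two ends of each list.*

*(b) It vanishes at every point outside the grid that is not an intruder.*

*(c) Its expected number of units is at most $\kappa L+o(L)$ as $L\to\infty$, uniformly over grids.*

**Proof** For $\mathbf c\in\{1,\dots,L-1\}^d$ define the *cut* $w_{\mathbf c}=v_{\mathbf c}+v_{\mathbf c+\mathbf 1}$. It is positive on $b_j^a$ when $a>c_j$, and negative otherwise. On a point outside the grid that is not an intruder, all cuts and vertices have the same sign. A small perturbation preserves these properties and makes each cut nonzero on every pattern. Write $w_*$ for the cut with all $c_j=L-1$, and call an entry *inner* if $1<a<L$.

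Suppose that $w_+^k$ is available. If an entry is $b=sx$, with $s=\pm1$ and $x$ labeled $y$, give it the sign $u=s^{k+1}y$. Each list then carries a uniformly random string.

*Making sign changes.* Prescribe signs on the inner entries, with at most $f$ changes in each list. Choose $\mathbf c_1\le\dots\le\mathbf c_{f+2}$ so that, for each inner $b_j^a$, the prescribed sign is $(-1)^m$, where $m$ is the largest index with $c_{m,j}<a$. Unused coordinates are set to $L-1$. For large $\Lambda$, the function

$$G=\sum_{m=1}^{f+2}(-\Lambda)^m\,(w_{\mathbf c_m})_+^k$$

has the prescribed signs.

The $k$th powers of the forms in any open set span the homogeneous polynomials of degree $k$. We can therefore add $\binom{d+k}{k}$ terms, with forms close to $w_*$, so that the new sum $G=\sum\alpha_m(w_m)_+^k$ satisfies $\sum\alpha_mw_m^k=0$. The added terms vanish on the inner entries. Now $G$ has property (b). Moreover, since $(-t)_+^k=(-1)^k(t^k-t_+^k)$ for $t\ne0$, we have $G(sb)=s^{k+1}G(b)$. Thus $G$ has sign $y$ at $x$ exactly when it has sign $u$ at $b$.

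Under (S), take $k=0$ and prescribe the strings $u$ themselves. The expected largest number of changes is $L/2+o(L)$, which settles this case.

*Counting events.* Now assume (B), and take $k=0$ if the limits are unequal. Scan each list, recording the events at inner places. The *type* of event $m$ consists of the parity of $m$, whether it is a switch or a blip, and a sign. This sign is $z_m$ for a switch, and the label $y$ of the point for a blip.

Given the places of the events, the type of event $m$ depends only on $(z_{m-1},z_m)$, and is uniform among the four types of its parity. There are $L/3+o(L)$ events in probability. By Chebyshev's inequality, each of the eight types occurs $L/24+o(L)$ times in probability, uniformly in the signs $s$.

Group the events into as few *batches* as possible, where a batch contains events of one type and at most one from each list. The expected number of batches is $L/6+o(L)$ for switches, and the same for blips. A batch of blips at places $i_j$ gets the vertex $v_{\mathbf i}$. A batch of switches at places $i_j$ gets the cut with $c_j=i_j-1$. If a batch has no event from list $j$, we put $i_j=L$.

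*Equal limits.* Use $G$ to produce the corrected strings. For each batch of blips with label $y$, add $y\,\mathbb 1\{v_{\mathbf i}=0\}$ with a large coefficient. This gives (a) and (b), with $L/3+o(L)$ units in expectation.

*Unequal limits.* Here every spike comes attached to a step, so we must keep track of levels. Fix $1<\gamma<\beta$. After event $m$ we keep each list at the level

$$\ell_m=\gamma z_m+(-1)^m,$$

which has sign $z_m$. For a batch of switches, use the term

$$\big(\gamma z_m+(-1)^m\big)(\operatorname{sgn}w_{\mathbf c}-\operatorname{sgn}w_*).$$

For a batch of blips, use

$$(-1)^m(\operatorname{sgn}v_{\mathbf i}-\operatorname{sgn}w_*)+y\beta\,\mathbb 1\{v_{\mathbf i}=0\}.$$

The coefficients depend only on the type of the batch. On the inner entries of a list, such a term is zero before the event and $\ell_m-\ell_{m-1}$ after it. It is zero throughout if the list takes no part in the batch. Set the initial level of list $j$ with one more term $\tfrac12\ell_0(\operatorname{sgn}w_{\mathbf c}-\operatorname{sgn}w_*)$, where $c_j=1$ and the other coordinates are $L-1$.

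Let $F$ be the sum of all these terms. It has property (b), and apart from its spikes it is an odd function. At an inner point that is not a blip, $F(x)=s\ell_m$, where $z_m=u=sy$, so the sign is correct. At a blip, the odd part takes the value $\ell_{m-1}+(-1)^m=\gamma z_m$ on $b$, and $z_m=-sy$. Hence $F(x)=y(\beta-\gamma)$, which again has the correct sign. The multiples of $\operatorname{sgn}w_*$ combine into one unit, so $F$ uses one unit per batch and $d+1$ others.

□

**Theorem 3.2** *Assume (S) or (B), and fix $d\ge2$ and $\varepsilon>0$. There is a $c>0$ such that the following holds for all large $p$. For every set of $p$ patterns in general position in $\mathbb R^d$, all but a fraction $e^{-cp}$ of the dichotomies are realized with at most $(\kappa+\varepsilon)p/d$ hidden units.*

**Proof** Fix a large $L$. Apply Theorem 2.3, remove the grids and their intruders, and repeat on the remaining points until fewer than $n_0$ are left. This process does not look at the labels. It produces $N\le p/(dL)$ disjoint grids, in rounds $t=1,2,\dots$.

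Call a pattern *exceptional* if it is a removed intruder, an end of a list, or left over. There are at most $(2d+1)N+n_0\le3p/L+n_0$ exceptional patterns.

Let $F_t$ be the sum of the functions given by Lemma 3.1 for the grids of round $t$. Consider a nonexceptional pattern in a grid of round $t$. It was present in all earlier rounds, and it neither belongs to nor intrudes on any other grid of rounds $1,\dots,t$. So $F_1,\dots,F_{t-1}$ vanish there, and $F_t$ has the correct sign. For small $\eta>0$, the sum $\sum_t\eta^tF_t$ is therefore correct on all nonexceptional patterns.

For each exceptional pattern, choose a form $v$ that vanishes at no other pattern. Correct the pattern with a large multiple of a spike, or of $\operatorname{sgn}(v+\delta)-\operatorname{sgn}(v-\delta)$ with $\delta$ small, as in [3]. This costs at most two units and changes nothing else.

The expected total number of units is at most

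$$\big(\kappa L+o(L)\big)\frac p{dL}+\frac{6p}L+2n_0.$$

This is less than $(\kappa+\varepsilon/2)p/d$ if first $L$ and then $p$ is large. The costs of different grids are independent and bounded by $O(L)$, so Hoeffding's inequality completes the proof.

□

## 4 Comparing Activation Functions

We define the *capacity* of an activation function as

$$C(g)=\lim_{d\to\infty}\liminf_{h\to\infty}\frac PW=\lim_{d\to\infty}\limsup_{h\to\infty}\frac PW,$$

when both limits exist and agree. Theorem 3.2 gives lower bounds. We now give two upper bounds.

The first applies to every tame classifier. It rests on the fact that such a classifier, with $W$ real parameters, realizes $O(n^W)$ dichotomies of any $n$ patterns [2, 12]. The Ramsey argument below is a finite form of the known bound on dp-rank by VC density, as in Guingona and Hill [11]. The use of pairs of patterns goes back to Sontag [18].

**Lemma 4.1** *A tame classifier with $W$ real parameters has $P\le3W+2$.*

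**Proof** The classifier has some finite VC dimension $V$. Start with an infinite sequence of patterns in general position. By Ramsey's theorem, pass to an infinite subsequence on which each of the following statements holds either for all increasing tuples or for none.

1. A $(2V+2)$-tuple can be given the labels $+,-,+,-,\dots$.
2. A $(2W+2)$-tuple, read as $W+1$ successive pairs, can be labeled so that every pair is split.

Statement 1 holds for none. Otherwise we could shatter $V+1$ well-spaced patterns, by pairing each with its right or left neighbor according to the desired label. So every realizable labeling of the subsequence has at most $2V+1$ sign changes.

Statement 2 also holds for none. Otherwise any $W+1$ of the first $n$ disjoint successive pairs could be split at once. One labeling serves at most $2^{2V+1}$ such choices, so there would be $\Omega(n^{W+1})$ dichotomies of $2n$ patterns.

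Now scan a realizable labeling of the first $p$ patterns. An event at $i$ splits the pair $(i-1,i)$, and these pairs are disjoint. So there are at most $W$ events. In a random string, event $W+1$ occurs at place $1+W+T$, where $T$ is the time of the $(W+1)$st head in fair coin tosses. Therefore, for $p>3W+2$,

$$\frac{D(p)}{2^p}\le\Pr\big[\operatorname{Bin}(p-W-1,\tfrac12)\le W\big]<\frac12.$$

□

The second bound says that a step network without a bump does no better than a perceptron with the same number of weights. This holds however often its activation function oscillates.

**Theorem 4.2** *If $g$ is a step function without a bump, then for all $h$, $d$ and $p$,*

$$D(p)\le2\sum_{i=0}^{W-1}\binom{p-1}i .$$

*In particular, $P\le2W$.*

**Proof** Take the patterns $(t_i,t_i^2,\dots,t_i^d)$ with $t_i=\rho^i$, where $\rho$ is large in terms of $g$ and $d$. They are in general position.

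Call a sequence a *ramp* if it is monotone, constant strictly to the left of some index, and constant strictly to the right of that index. Consider a constant plus a sum of $m$ ramps. Each change of its label between consecutive indices requires some ramp to move in the same direction there. A ramp moves in only one direction and on at most two adjacent steps, while label changes on adjacent steps have opposite directions. So there are at most $m$ label changes.

It therefore suffices to write the output of each hidden unit as a constant plus at most $d+2$ ramps. The network then has at most $h(d+2)=W-1$ label changes, which gives the stated count.

A unit computes $g(R(t_i))$, where $R$ is a polynomial of degree at most $d$, which we may take to be nonconstant. Let $\tau$ be a jump of $g$ nearest to $R(0)$, and let $\Delta$ be the distance from $R(0)$ to the second nearest jump. Since $\Delta$ is at least half the least gap between jumps, all jumps lie within $K\Delta$ of $\tau$, for a constant $K\ge1$ depending only on $g$. Write

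$$R(t)-\tau=\sum_{k=0}^dc_kt^k,\qquad M(t)=\sum_{k=1}^d|c_k|t^k.$$

Call $t>0$ *low* if $M(t)<\Delta$, and *high* if $M(t)>5K\Delta$. If $g$ has only one jump, every $t$ is low. For low $t$, the value $g(R(t))$ is a monotone function of $\operatorname{sgn}(R(t)-\tau)$.

Say that the exponent $e$ *dominates* at $t$ if $|c_e|t^e\ge3\sum_{k\ne e}|c_k|t^k$. The set of $\log t$ at which no exponent dominates has measure bounded in terms of $d$, because two nonzero monomials must be within a factor $3d$ of each other there. The set of $\log t$ at which $t$ is neither low nor high has measure at most $\log(5K)$.

Hence, for large $\rho$, we can choose $s_i\in(t_i,t_{i+1})$ for $0\le i\le p$ so that $s_i$ is low or high and some exponent $e_i$ dominates at $s_i$. The $e_i$ are nondecreasing.

Put $\phi=g\circ R$. Up to a constant, the sequence $\phi(t_1),\dots,\phi(t_p)$ is the sum over $i$ of the sequences $\phi_i$ given by

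$$\phi_i(a)=\begin{cases}0&a<i,\\ \phi(t_i)-\phi(s_{i-1})&a=i,\\ \phi(s_i)-\phi(s_{i-1})&a>i.\end{cases}$$

Each $\phi_i$ is a sum of two ramps. There is at most one $i$ with $s_{i-1}$ low and $s_i$ high, and we spend two ramps on it. For every other $i$, the interval $[s_{i-1},s_i]$ is entirely low or entirely high. We claim that $e_i-e_{i-1}$ ramps then suffice. This needs proof only when $e_i-e_{i-1}\le1$.

Suppose that the two dominating coefficients have the same sign. Throughout the interval, the terms below $e_{i-1}$ total at most a third of the term with exponent $e_{i-1}$. The terms above $e_i$ total at most a third of the term with exponent $e_i$. So $R-\tau$ keeps its sign, and $|R-\tau|\ge M/5$. In both the low and the high case, $\phi$ is constant on the interval and $\phi_i=0$.

Suppose instead that the two coefficients have opposite signs, so that $e_i-e_{i-1}=1$. In the low case, $\phi_i$ is monotone because $\phi$ is monotone in $\operatorname{sgn}(R-\tau)$. In the high case, $\phi(s_{i-1})$ and $\phi(s_i)$ are the two limits of $g$. The value $\phi(t_i)$ lies between them because $g$ has no bump. Either way $\phi_i$ is a single ramp.

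The total is at most $2+e_p-e_0\le d+2$.

□

**Theorem 4.3** *If $g$ is tame, has a bump, and has unequal limits or a knot, then $C(g)=3$. For every step function $g$,*

$$C(g)=\begin{cases}3&\text{if $g$ has a bump,}\\2&\text{otherwise.}\end{cases}$$

**Proof** Under the first set of assumptions, Theorem 3.2 and Lemma 4.1 give

$$(3d-o(1))h\le P\le3W+2.$$

Every step function is tame and has a knot, so this covers step functions with a bump. A step function without a bump has unequal limits, since it is not constant. For it, Theorems 3.2 and 4.2 give

$$(2d-o(1))h\le P\le2W.$$

Divide by $W=h(d+2)+1$, and let first $h$ and then $d$ tend to infinity.

□

The gap is already present in fixed dimension. For example, with $d=100$ a wide hyper-ridge network asymptotically stores between 300 and 306 patterns per hidden unit. A network with any step function that has no bump stores between 200 and 204.

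The Gaussian has equal limits and no knot, so Theorem 4.3 does not cover it. It does supply spikes. The proof of Lemma 3.1 for equal limits therefore gives capacity 3 to a hidden layer that is half Gaussian and half logistic. Gaussian units alone suffice with one more layer.

**Theorem 4.4** *Fix $d$. A fully connected network with two hidden layers of units $e^{-t^2}$, of widths $m$ and $n$, has $P/W\to3$ as $m,n\to\infty$. Here $W$ is its total number of weights.*

**Proof** We have $W=(1+o(1))mn$, and Lemma 4.1 gives the upper bound.

Choose a linear function $t$ of the input that separates the patterns. Let the first layer compute $e^{-(t-j)^2}$ for $0\le j<m$. Linear combinations of these outputs give every function $\ell=e^{-t^2}R(e^{2t})$ with $\deg R<m$. In the limit, a second-layer unit can compute $\mathbb 1\{\ell=0\}$. It can also compute $e^\ell$, since $e^{\lambda^2}e^{-(\lambda-\ell/(2\lambda))^2}\to e^\ell$ as $\lambda\to\infty$.

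Order the patterns by $t$ and scan their random labels. With probability tending to one, there are $p/6+o(p)$ blips, and the corrected string has $p/12+o(p)$ positive runs. One function $\ell$ can be made positive on any $\lfloor(m-1)/2\rfloor$ of these runs and negative on all other patterns. Cover the positive runs with such functions $\ell_q$. For large $\Lambda$, the sum $\sum_qe^{\Lambda\ell_q}-1$ produces the corrected string.

One spike then repairs any $m-1$ blips with the same label. Altogether we use $(1+o(1))p/(3m)+O(1)$ second-layer units. This is at most $n$ if $p\le(3-\varepsilon)mn$ and $m,n$ are large.

□

## 5 Conclusion

A bump does increase Cover's capacity, and the increase appears in networks. Along a list of patterns, a threshold unit spends one weight on each change of label. A bump can also spend one weight on an isolated label, which accounts for two changes. For random labels this turns two patterns per weight into three. No further oscillation, and no other tame architecture, improves on that for the worst patterns in general position.

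Our proof gives no explicit bound on the width at which the lower bounds take effect, and it places no limit on the size of the weights. It also leaves two smooth cases open. With one hidden layer, the limiting capacity of pure Gaussian networks lies between 2 and 3, by Baum's construction and Lemma 4.1. The same holds for pure logistic networks, by Theorem 3.2 and Lemma 4.1. We have not determined either value.
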